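# A SHORT PROOF OF THE GAUSSIAN EQUILIBRIUM AGAINST GENERATIVE ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who has seen a few observations of a source may try to impersonate it by generating more. Mor, Peterfreund, Gavish and Globerson modeled this threat as a zero-sum game, and their main theorem solves the game in closed form for Gaussian sources. Their proof inverts the covariance matrix of the whole attack sample and applies the Prékopa–Leindler inequality. We give a short elementary proof that needs neither step. The acceptance region is the set where one Gaussian density exceeds another, and it is also the set where the second density exceeds a constant. The optimality of both players then follows from the same pointwise inequality. The proof covers every dimension, covariance and sample size in the original theorem, and all strategies. We also show that the equilibrium holds when the improper prior is read as a limit of proper ones.

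## 1 INTRODUCTION

Generative models make it possible to forge the data on which an authentication system relies. Mor et al. (2020) measured this risk with a game. An attacker sees $m$ observations of an unknown source and must produce $n>m$. An authenticator, holding $k$ other observations, must tell the forgery from a real sample. For Gaussian sources with unknown mean they found an explicit equilibrium: the attacker surrounds the leaked sample mean with fresh centered noise, and the authenticator thresholds the distance between two sample means.

The aim of this paper is a proof as simple as that answer. We rely on one inequality. If $0\le h\le 1$, then $hw\le\max(w,0)$ at every point, so whenever the integrals exist,

$$\int hw\;\le\;\int_{\{w>0\}}w. \tag{1.1}$$

Let $p$ and $q$ be the densities of the difference between the two sample means, for a real sample and for the forgery above. They are centered Gaussians with proportional covariances. The acceptance region $B$ therefore has two descriptions,

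$$B=\{p>q\}=\{q>c\},$$

for a constant $c>0$. With $w=p-q$, Eq. 1.1 says that no authenticator improves on $B$. With $w=q-c$, it says that no translate of $B$ has more $q$-mass than $B$. Translating $B$ is all that a deviating attacker can do.

## 2 PROBLEM STATEMENT

We recall the Gaussian game of Mor et al. (2020), and then specify how its improper prior is used.

**Notation.** Fix integers $d,k\ge1$ and $n>m\ge1$, and a positive definite matrix $\Sigma\in\mathbb R^{d\times d}$. A source $\theta\in\mathbb R^d$ emits IID $\mathcal N(\theta,\Sigma)$ observations. We write $\|z\|^2=z^T\Sigma^{-1}z$, and $\varphi_t$ for the density of $\mathcal N(0,t\Sigma)$. The mean of a sample $s$ is $\bar s$, and $u+s$ is the sample obtained by adding the vector $u$ to each observation. The indicator of an event is $I[\cdot]$.

**The Authentication Game.** Given the source $\Theta$, three independent samples are drawn from it: a registration sample $A$ of size $k$, a leaked sample $Y$ of size $m$, and a real test sample of size $n$. An attacker $\mathcal G$ is any Markov kernel that turns $Y$ into a fake test sample of size $n$. An authenticator is any measurable rule $\mathcal D(a,x)\in\{0,1\}$, where $x$ is the test sample and $1$ means acceptance. The authenticator maximizes, and the attacker minimizes, the accuracy

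$$\tfrac12+\tfrac12\big(\mathbb P[\text{the real sample is accepted}]-\mathbb P[\text{the fake sample is accepted}]\big). \tag{2.1}$$

When $\Theta$ has a probability density $Q$, we denote the accuracy by $V_Q(\mathcal D,\mathcal G)$.

**The Uniform Prior.** The theorem concerns the improper uniform prior on $\mathbb R^d$, under which Eq. 2.1 needs an interpretation. We prove it under both standard ones.

*Conditional payoffs.* For a sample $s$ of size $r$ we have $\sum_i\|s_i-\theta\|^2=\sum_i\|s_i-\bar s\|^2+r\|\theta-\bar s\|^2$. Bayes' formula with a constant prior therefore gives the posterior

$$\Theta-\bar s\sim\varphi_{1/r}. \tag{2.2}$$

For $S\in\{A,Y\}$, let $V(\mathcal D,\mathcal G\mid S=s)$ be the accuracy when $S$ is fixed at $s$, the source is drawn from Eq. 2.2, and the rest of the game is unchanged. This is the sense in which Mor et al. prove optimality: they take $Q$ constant and optimize separately for each value of a player's data.

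*Overall payoff.* Fix any sequence of probability densities $Q_j$ that becomes flat, meaning that

$$\Delta_j(u):=\int|Q_j(\theta-u)-Q_j(\theta)|\,d\theta\longrightarrow0\qquad\text{for every }u\in\mathbb R^d. \tag{2.3}$$

Examples are the uniform densities on $[-j,j]^d$ and the densities of $\mathcal N(0,jI_d)$. Define $V(\mathcal D,\mathcal G)=\limsup_jV_{Q_j}(\mathcal D,\mathcal G)$. The proof works equally well with $\liminf$.

## 3 RELATED WORK

**Generative attacks:** The game, the optimal strategies and the value are due to Mor et al. (2020), whose proof is the only earlier one we know. For the authenticator, they compute the $nd\times nd$ covariance of the attack sample, find its inverse and determinant by the Woodbury identity and the determinant lemma, and integrate the source out of two likelihoods (their Lemmas F.3–F.6 and F.8). For the attacker, they obtain log-concavity from the Prékopa–Leindler inequality and differentiate under an integral (their Lemmas F.7 and F.9). Here each of these two arguments is replaced by an addition of variances and one use of Eq. 1.1.

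**Sample amplification:** The problem of enlarging a Gaussian sample was studied by Torgersen (1972) in the comparison of experiments, by Matsumoto (2011) as cloning, and by Axelrod et al. (2020; 2022) as sample amplification. The closest argument to ours is that of Axelrod et al. (2022, Examples 3.1–3.2 and Theorem 5.2). They analyze the same attacker by separating the sample mean from the residuals, and prove it minimax by comparing risks at two sample sizes. We use the same separation. The ball on which one Gaussian density exceeds another also appears in Matsumoto's analysis. These works correspond to a tester who knows the source, formally $k=\infty$, whereas the game requires an optimal authenticator for finite $k$.

**Classical tools:** Eq. 1.1 is the argument behind the lemma of Neyman & Pearson (1933) and the bathtub principle (Lieb & Loss, 2001, Theorem 1.14). The fact that a centered ellipsoid has the largest Gaussian mass among its translates is a case of the inequality of Anderson (1955). We need only its familiar easy case, in which the ellipsoid is a superlevel set of the density. Approximating a Haar prior by asymptotically invariant priors is an idea we take from Stone (1970). We claim no novelty for these tools, and we prove the instances we use. Our contribution is to show that they suffice for the whole theorem.

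## 4 THEORETICAL RESULTS

Sec. 4.1 explains why the Gaussian theorem cannot be shortened by appeal to the general characterization in Mor et al. (2020). Sec. 4.2, which is independent of Sec. 4.1, states the Gaussian theorem and outlines the new proof. Complete proofs are in the appendix.

### 4.1 The general case

Consider the same game for an arbitrary family of sources with a proper prior. Let $f$ and $g$ be the joint densities of the registration and test samples in the real and fake cases. Theorem 4.1 of Mor et al. asserts that an attacker whose density $g^*$ minimizes $\int|f-g|$ forms an equilibrium with the rule $I[f>g^*]$. This needs a correction on the set where $f=g^*$.

**Proposition 4.1.**

*(i) For Bernoulli$(\theta)$ sources with $\theta$ uniform on $[0,1]$, $m=k=1$ and $n=2$, the maximin accuracy is $1/2$ and the minimax accuracy is $19/36$. Hence no deterministic authenticator belongs to an equilibrium.*

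*(ii) Suppose that sources and attackers are given by densities with respect to a fixed $\sigma$-finite measure, and that $g^*$ minimizes $\int|f-g|$. Then its attacker forms an equilibrium with a randomized authenticator that, almost everywhere, accepts on $\{f>g^*\}$ and rejects on $\{f<g^*\}$.*

Part (i) is a finite computation and part (ii) is a separation argument (see Sec. B).

### 4.2 The Gaussian case

The following is Theorem 4.2 of Mor et al. (2020), with both readings of the prior made explicit.

**Theorem 4.2.** *Put $\delta=m/n$ and $\rho=m/k$. Let $\mathcal G^*$ output $X_i=\bar Y+W_i-\bar W$, where $W_1,\dots,W_n$ are fresh IID $\mathcal N(0,\Sigma)$ vectors. Let*

$$\mathcal D^*(a,x)=I\big[\|\bar x-\bar a\|^2<\alpha\big],\qquad\alpha=\frac{d(1+\rho)(1+\rho\delta^{-1})}{n(1-\delta)}\log\frac{\rho+1}{\rho+\delta}.$$

*There is a number $v$ such that the following hold for all $\mathcal D$ and $\mathcal G$.*

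*(i) For all $a$ and $y$,*

$$V(\mathcal D,\mathcal G^*\mid A=a)\;\le\;v\;\le\;V(\mathcal D^*,\mathcal G\mid Y=y),$$

*with equality on the left for $\mathcal D=\mathcal D^*$ and on the right for $\mathcal G=\mathcal G^*$.*

*(ii) We have $V(\mathcal D,\mathcal G^*)\le v\le V(\mathcal D^*,\mathcal G)$, and consequently*

$$\max_{\mathcal D}\inf_{\mathcal G}V(\mathcal D,\mathcal G)=\min_{\mathcal G}\sup_{\mathcal D}V(\mathcal D,\mathcal G)=V(\mathcal D^*,\mathcal G^*)=v. \tag{4.1}$$

The proof (see Sec. C) looks at the game from each player's side. Given $A=a$, a real sample and a sample from $\mathcal G^*$ both have the form $\bar a+Z+R$, where $Z$ is a vector and $R$ is an independent sample of residuals. Only the density of $Z$ differs, so the authenticator is testing $p$ against $q$. Given $Y=y$, the vector $\bar A-\bar y$ has density $q$, and the attacker succeeds by covering it with a translate of $B$. Eq. 1.1 solves both problems, which proves (i). Part (ii) follows by averaging.

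The same proof yields the value, which is Corollary 4.3 of Mor et al.

**Corollary 4.3.** *With $\gamma$ the lower incomplete gamma function,*

$$v=\frac12+\frac1{2\Gamma(d/2)}\left[\gamma\!\left(\frac d2,\frac{d(1+\rho)}{2(1-\delta)}\log\frac{1+\rho}{\delta+\rho}\right)-\gamma\!\left(\frac d2,\frac{d(\delta+\rho)}{2(1-\delta)}\log\frac{1+\rho}{\delta+\rho}\right)\right].$$

## 5 CONCLUSIONS

The Gaussian game has a closed-form equilibrium because one ellipsoid solves two problems. It best separates $p$ from $q$, and it has the most $q$-mass among sets of its volume. Both properties are instances of Eq. 1.1, and the density of the full attack sample is never needed. A similar coincidence of level sets may be a useful guide in looking for other source families with explicit solutions.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6(2):170–176, 1955.

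Brian Axelrod, Shivam Garg, Vatsal Sharan, and Gregory Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *International Conference on Machine Learning*, 2020.

Brian Axelrod, Shivam Garg, Yanjun Han, Vatsal Sharan, and Gregory Valiant. On the statistical complexity of sample amplification. *arXiv:2201.04315v1*, 2022.

Elliott H. Lieb and Michael Loss. *Analysis*. American Mathematical Society, second edition, 2001.

Keiji Matsumoto. An asymptotic theory of cloning of classical state families. *arXiv:1107.1090*, 2011.

Roy Mor, Erez Peterfreund, Matan Gavish, and Amir Globerson. Optimal strategies against generative attacks. In *International Conference on Learning Representations*, 2020. Statements and numbering are cited from the review version.

Jerzy Neyman and Egon S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

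M. Stone. Necessary and sufficient condition for convergence in probability to invariant posterior distributions. *Annals of Mathematical Statistics*, 41(4):1349–1353, 1970.

Erik N. Torgersen. Comparison of translation experiments. *Annals of Mathematical Statistics*, 43(5):1383–1399, 1972.

## A INTRODUCTION TO THE APPENDIX

Sec. B proves Proposition 4.1 and is not used afterwards. Sec. C proves Theorem 4.2 and Corollary 4.3. Lemmas C.1, C.3 and C.4 together replace the original proof. Lemma C.2 is needed only for the passage to proper priors, a step that the original proof does not take.

## B PROOFS FOR SEC. 4.1

*Proof of Proposition 4.1(i).* Call the difference of probabilities in Eq. 2.1 the *advantage*. Integrating over $\theta$ shows that a pair $(a,y)$ has probability $1/3$ if $a=y$, and $1/6$ otherwise. Let $\mathcal G_0$ output $(y,y)$ with probability $2/3$, and each of $(0,1)$ and $(1,0)$ with probability $1/6$. The table gives the probability of each triple $(a,x_1,x_2)$ and defines a randomized rule $\mathcal D_0$.

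| Type of triple | Number | Real | Fake, by $\mathcal G_0$ | Probability that $\mathcal D_0$ accepts |
|---|---|---|---|---|
| $x_1=x_2=a$ | 2 | $1/4$ | $2/9$ | $1$ |
| $x_1\ne x_2$ | 4 | $1/12$ | $1/12$ | $2/3$ |
| $x_1=x_2\ne a$ | 2 | $1/12$ | $1/9$ | $0$ |

The largest advantage against $\mathcal G_0$ is $2(1/4-2/9)=1/18$. The rule $\mathcal D_0$ accepts a real sample with probability $13/18$. Given $y$, it accepts $(y,y)$, an unequal pair, and $(1-y,1-y)$ with probabilities $2/3$, $2/3$ and $1/3$. Its advantage is thus at least $13/18-2/3=1/18$ against every attacker. Against a fixed attacker some deterministic rule does at least as well, so the minimax accuracy is $1/2+1/36=19/36$.

Now fix a deterministic rule. It accepts a real sample with probability a multiple of $1/12$. By linearity some best attack is deterministic, and this attack is accepted with probability a multiple of $1/6$. The guaranteed advantage is therefore a multiple of $1/12$ that is at most $1/18$, so it is at most $0$. A constant rule attains $0$. □

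*Proof of Proposition 4.1(ii).* Write a randomized authenticator's acceptance probability as $(1+h)/2$, with $|h|\le1$. Its accuracy is $\frac12+\frac14\int h(f-g)$. Let $\ell=\int|f-g^*|$. As the attacker varies, the functions $f-g$ form a convex set that misses the open ball of radius $\ell$ about $0$ in $L^1$. By Hahn–Banach separation and the duality $(L^1)^*=L^\infty$, some $h^*$ with $|h^*|\le1$ satisfies $\int h^*(f-g)\ge\ell$ for every attacker. (If $\ell=0$, take $h^*=0$.) Also $\int h(f-g^*)\le\ell$ whenever $|h|\le1$. Hence $(h^*,g^*)$ is an equilibrium and $\int h^*(f-g^*)=\int|f-g^*|$. This equality forces $h^*=\operatorname{sign}(f-g^*)$ almost everywhere on $\{f\ne g^*\}$. □

## C PROOFS FOR SEC. 4.2

### C.1 Notation and definitions

Put

$$\sigma=\frac1n+\frac1k=\frac{\delta+\rho}m,\qquad\tau=\frac1m+\frac1k=\frac{1+\rho}m,$$

so that $\sigma<\tau$, and define

$$p=\varphi_\sigma,\qquad q=\varphi_\tau,\qquad B=\{z:\|z\|^2<\alpha\},\qquad v=\frac12+\frac12\int_B(p-q).$$

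If $W_1,\dots,W_r$ are IID $\mathcal N(0,\Sigma)$, then $\bar W$ and the residuals $R=(W_i-\bar W)_{i\le r}$ are jointly Gaussian and uncorrelated, hence independent. A sample of size $r$ from $\Theta$ can therefore be written as

$$\Theta+\xi+R,\qquad\text{with }\xi\sim\varphi_{1/r},\quad\bar R=0,\quad\text{and }\Theta,\xi,R\text{ independent}. \tag{C.1}$$

### C.2 Technical lemmas

**Lemma C.1.** *We have $B=\{p>q\}=\{q>c\}$ for some $c>0$.*

*Proof.* The density $q(z)$ is a strictly decreasing function of $\|z\|^2$, so $B=\{q>c\}$, where $c$ is its value at $\|z\|^2=\alpha$. Next,

$$2\log\frac{p(z)}{q(z)}=d\log\frac\tau\sigma-\frac{\tau-\sigma}{\sigma\tau}\|z\|^2 .$$

This is positive exactly when

$$\|z\|^2<\frac{d\sigma\tau}{\tau-\sigma}\log\frac\tau\sigma=\frac{d(1+\rho)(\delta+\rho)}{m(1-\delta)}\log\frac{1+\rho}{\delta+\rho}.$$

The right side equals $\alpha$, because $m=n\delta$. □

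**Lemma C.2.** *For $S\in\{A,Y\}$ and all $\mathcal D,\mathcal G$,*

$$\inf_sV(\mathcal D,\mathcal G\mid S=s)\;\le\;V(\mathcal D,\mathcal G)\;\le\;\sup_sV(\mathcal D,\mathcal G\mid S=s).$$

*Proof.* Let $F(\theta,s)\in[0,1]$ be the accuracy given $\Theta=\theta$ and $S=s$. Draw $\Theta\sim Q_j$ and write $S=\Theta+\xi+R$ as in Eq. C.1. Let $\xi'$ be a fresh copy of $\xi$, and put $\Theta'=\bar S-\xi'=\Theta+\xi-\xi'$. Given $S$, the vector $\Theta'$ has the law in Eq. 2.2. Hence $\mathbb EF(\Theta',S)$ is an average of the numbers $V(\mathcal D,\mathcal G\mid S=s)$. Now compare

$$\mathbb EF(\Theta',S)=\mathbb EF(\Theta',\Theta'+\xi'+R)\qquad\text{and}\qquad V_{Q_j}(\mathcal D,\mathcal G)=\mathbb EF(\Theta,\Theta+\xi'+R).$$

Given $(\xi,\xi',R)$, the two right sides integrate the same $[0,1]$-valued function, one against $Q_j$ translated by $\xi-\xi'$ and the other against $Q_j$. They therefore differ by at most $\mathbb E\Delta_j(\xi-\xi')$. This tends to $0$ by Eq. 2.3 and bounded convergence. □

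### C.3 Proof of Theorem 4.2

**Lemma C.3.** *For all $a$ and $\mathcal D$ we have $V(\mathcal D,\mathcal G^*\mid A=a)\le v$, with equality for $\mathcal D=\mathcal D^*$.*

*Proof.* By Eq. C.1, the real sample is $\Theta+\xi+R$ with $\xi\sim\varphi_{1/n}$. By the definition of $\mathcal G^*$, the fake sample has the same form, with the same law of $R$ and with $\xi=\bar Y-\Theta\sim\varphi_{1/m}$. By Eq. 2.2, $\Theta-\bar a\sim\varphi_{1/k}$. Adding variances, the test sample is $\bar a+Z+R$, where $Z$ is independent of $R$ and has density $p$ in the real case and $q$ in the fake case.

Put $h(z)=\mathbb E\,\mathcal D(a,\bar a+z+R)\in[0,1]$. Since $B=\{p>q\}$, Eq. 1.1 gives

$$2V(\mathcal D,\mathcal G^*\mid A=a)-1=\int h\,(p-q)\le\int_B(p-q)=2v-1.$$

For $\mathcal D=\mathcal D^*$ the function $h$ is the indicator of $B$, because $\bar R=0$, and equality holds. □

**Lemma C.4.** *For all $y$ and $\mathcal G$ we have $V(\mathcal D^*,\mathcal G\mid Y=y)\ge v$, with equality for $\mathcal G=\mathcal G^*$.*

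*Proof.* For a real sample $X$, the difference $\bar X-\bar A$ has density $p$ whatever the source, so $X$ is accepted with probability $\int_Bp$.

By Eq. 2.2, the vector $Z=\bar A-\bar y=(\bar A-\Theta)+(\Theta-\bar y)$ has density $q$. The fake sample is drawn from $\mathcal G(y)$, independently of $Z$. An output $x$ is accepted exactly when $Z\in B+u$, where $u=\bar x-\bar y$. Since $B=\{q>c\}$, Eq. 1.1 with $h$ the indicator of $B+u$ gives

$$\int_{B+u}(q-c)\le\int_B(q-c).$$

The sets $B+u$ and $B$ have the same finite volume, so the terms in $c$ cancel. Every output is thus accepted with probability at most $\int_Bq$, and averaging over the output gives the claim. The attacker $\mathcal G^*$ always has $u=0$, so it attains equality. □

*Proof of Theorem 4.2.* Part (i) is Lemmas C.3 and C.4. Applying Lemma C.2 with $S=A$ and with $S=Y$ gives

$$V(\mathcal D,\mathcal G^*)\le v\le V(\mathcal D^*,\mathcal G)\qquad\text{for all }\mathcal D,\mathcal G.$$

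In particular $V(\mathcal D^*,\mathcal G^*)=v$. So $\mathcal D^*$ guarantees at least $v$ and $\mathcal G^*$ concedes at most $v$, which is Eq. 4.1. □

*Proof of Corollary 4.3.* If $Z\sim\varphi_t$, then $\|Z\|^2/t$ is chi-squared with $d$ degrees of freedom. Hence $\int_B\varphi_t=\gamma\big(\frac d2,\frac\alpha{2t}\big)/\Gamma\big(\frac d2\big)$. Substitute this into the definition of $v$, using

$$\frac\alpha{2\sigma}=\frac{d(1+\rho)}{2(1-\delta)}\log\frac{1+\rho}{\delta+\rho},\qquad\frac\alpha{2\tau}=\frac{d(\delta+\rho)}{2(1-\delta)}\log\frac{1+\rho}{\delta+\rho}.\qquad\square$$
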